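# Flow, Diffusion, Jump: A Short Proof of the Characterization of Markov Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Generator Matching (Holderrieth et al., 2025) concerns Markov processes with finitely many jumps on average. It says that their generator is a rate matrix on a finite space, and the sum of a flow, a diffusion and a finite jump part on $\mathbb R^d$. The known proof rests on the Courrège–von Waldenfels theorem. We give a direct proof of about one page: we cut the transition kernel at a shrinking radius, take a weak limit of the outer piece, and Taylor expand on the inner piece. We also correct the statement. Read as a claim about every time and state, it is false, and we give a counterexample. We prove the representation at exactly the points where it is true, and show that the process spends zero time at the others.

## 1 Introduction

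Diffusion models, flow matching and their discrete counterparts all produce a sample by simulating a Markov process. Holderrieth et al. (2025) describe them as ways of learning the *generator* of that process. Their Theorem 1 determines which generators are available. On $\mathbb R^d$, there are only three ingredients: a velocity field, a diffusion coefficient and a finite jump measure.

The argument for this result takes a detour. It quotes a classification of all almost positive operators (von Waldenfels, 1965; Courrège, 1965), which allows infinite jump measures, a compensating term and killing. It then discards these features by an informal appeal to the sample paths. In this work, we reverse the order. Once the sample paths have been used to bound the rate of displacements, the classification is no longer needed. Our contributions are:

1. **Direct representation:** We obtain the three coefficients as limits of the transition kernel, under a necessary and sufficient condition (Proposition 1).
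2. **Counting jumps:** We show that a finite expected number of jumps forces this condition almost everywhere (Proposition 2).
3. **Sharpness:** We exhibit a process that meets all assumptions of Holderrieth et al. (2025) and has no such representation at time $1/2$ (Proposition 3).

## 2 Markov Processes

Let the **state space** $S$ be finite or $\mathbb R^d$. Let $(X_t)_{0\le t\le1}$ be a Markov process in $S$ with **marginals** $p_t$ and **transition kernel** $k_{t+h|t}(dy|x)$. We write $\mathbb E_{t,x}$ for expectations when the process is started from $x$ at time $t$, and $N$ for the number of its discontinuities on $[0,1]$.

We use the first three regularity assumptions of Holderrieth et al. (2025): the process is Feller, $\mathbb E[N]<\infty$, and the generator is defined on test functions and continuous in time. They are stated in App. A.1.

## 3 Generators

**Test functions.** For finite $S$, the space $\mathcal T$ of test functions consists of all functions. For $S=\mathbb R^d$, we follow Holderrieth et al. (2025) in taking $\mathcal T=C_c^\infty$.

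**Generator definition.** Fix $t<1$ and $x\in S$. For $f\in\mathcal T$, set

$$
\mu_h=\frac1h\,k_{t+h|t}(\cdot|x),\qquad \mathcal L_tf(x)=\lim_{h\downarrow0}\int[f(y)-f(x)]\,\mu_h(dy)\qquad\blacktriangleright\text{ generator}\tag{1}
$$

Adding a constant to $f$ does not change (1), so we also apply $\mathcal L_t$ to test functions plus constants.

**Regular points.** On $\mathbb R^d$, we measure how often the process moves farther than $r>0$ by

$$
\rho(r)=\limsup_{h\downarrow0}\,\mu_h(\{y:|y-x|>r\})\qquad\blacktriangleright\text{ displacement rate}\tag{2}
$$

We call $(t,x)$ **regular** if $\rho$ is bounded and $\rho(r)\to0$ as $r\to\infty$.

**Theorem 1 (Characterization of generators).** *Suppose the assumptions of App. A.1 hold.*

1. ***Finite $S$:*** *The generator is a rate matrix $Q_t$, and $X$ is the continuous-time Markov chain with these rates.*
2. ***Euclidean $S=\mathbb R^d$:*** *For $dt\,p_t(dx)$-almost every $(t,x)$, there are a vector $u_t(x)$, a positive semi-definite matrix $\sigma_t^2(x)$ and a finite measure $Q_t(dy;x)$ such that, for all $f\in\mathcal T$,*

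$$
\mathcal L_tf(x)=\underbrace{\nabla f(x)^Tu_t(x)}_{\text{flow}}+\underbrace{\tfrac12\nabla^2f(x)\cdot\sigma_t^2(x)}_{\text{diffusion}}+\underbrace{\int[f(y)-f(x)]\,Q_t(dy;x)}_{\text{jump}}.\tag{3}
$$

*Moreover, such coefficients exist at a given point $(t,x)\in[0,1)\times\mathbb R^d$ if and only if that point is regular.*

The dot in (3) is the Frobenius product. The original statement mentions no exceptional set, but Sec. 6.1 shows that one is unavoidable. The proof (App. B.1) combines the propositions of the next two sections.

## 4 Splitting the Transition Kernel

The measure $\mu_h$ has mass $1/h$, which diverges as $h\downarrow0$. At a regular point, all but a bounded amount of that mass lies very close to $x$.

> **Principle 1:** Cut $\mu_h$ at a slowly shrinking radius. The outer piece gives the jump measure. The first two moments of the inner piece give the flow and the diffusion.

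**Proposition 1.** *A representation (3) exists at $(t,x)$ if and only if $(t,x)$ is regular.*

The proof is in App. B.2. It needs no estimate on the moments of the inner piece. The whole integral in (1) converges by assumption and its outer part converges by compactness, so its inner part converges too.

## 5 Counting Jumps

Regularity asks that displacements be neither too frequent nor too long. We control both by counting jumps with a weight that grows with the landing point. A **weight** is a Borel function $V:\mathbb R^d\to[1,\infty)$ with $V(y)\to\infty$ as $|y|\to\infty$. Define

$$
J(a,b)=\sum_{\substack{a<s\le b\wedge1\\ X_s\ne X_{s-}}}V(X_s),\qquad \Lambda(t,x)=\liminf_{n\to\infty}\,n\,\mathbb E_{t,x}\big[J(t,t+\tfrac1n)\big]\qquad\blacktriangleright\text{ weighted jump rate}
$$

**Proposition 2.**

1. ***Pointwise criterion:*** *For any weight, every point with $\Lambda(t,x)<\infty$ is regular.*
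2. ***Average bound:*** *For some weight, $\int_0^1\!\int\Lambda(t,x)\,p_t(dx)\,dt\le\mathbb E[N]+1$.*

See App. B.3 for the proof. The second part follows from Fatou's lemma. The first rests on the following observation.

> **Principle 2:** Stop the process when it leaves a closed ball. If it is then outside the ball, it has just jumped.

## 6 Scope of the Characterization

### 6.1 The exceptional set cannot be removed

**Proposition 3.** *There is a Markov process on $\mathbb R$ that satisfies all five regularity assumptions of Holderrieth et al. (2025) and has generator*

$$
\mathcal L_tf(x)=\int_{|t-1/2|}^1[f(x+z)-f(x)]\,\frac{dz}z.\tag{4}
$$

*At $t=1/2$, there is no state $x$ at which (3) holds with a finite jump measure.*

The jump rate $\log(1/|t-\frac12|)$ is integrable in time but infinite at one instant. App. B.4 verifies the assumptions.

A bounded jump rate does not guarantee regularity either. Suppose a process jumps to the right at rate one, by the amount $1/|t-\frac12|$. Any jump during $(\frac12,\frac12+h]$ has length at least $1/h$, so $\rho\equiv1$ at $t=1/2$. This is the reason for the weight in Sec. 5.

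### 6.2 Consequences for generative modeling

Set all coefficients to zero at irregular points. They are then defined everywhere and measurable (App. C). Almost surely, $(t,X_t)$ is regular for almost every $t$. Replacing $\mathcal L_t$ by the right side of (3) therefore changes neither $\int_0^s\mathcal L_tf(X_t)\,dt$ nor the time-integrated Kolmogorov Forward Equation (KFE). In this sense, flows, diffusions and finite jump measures do exhaust the design space.

Proposition 2 also gives (3) at prescribed points. For example, it holds wherever $\mathbb E_{t,x}[J(t,t+h)]=O(h)$ for the weight $V(y)=1+|y|$.

## 7 Related Work

**Generator Matching.** The characterization was formulated by Holderrieth et al. (2025, Theorem 1) and is restated by Lipman et al. (2024, Theorem 18). The original proof cites von Waldenfels (1965) for the space-time process and then removes the time coordinate. We work at one fixed $(t,x)$, so time dependence needs no separate treatment.

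**Positive maximum principle.** The closest complete argument we know has two stages. The first is the Courrège–von Waldenfels theorem, of which modern accounts are given by Böttcher et al. (2013, Theorem 2.21) and Schilling (2016, Theorems 6.8 and 11.5). The second relates the resulting kernel to the actual jumps, for instance through semimartingale characteristics (Böttcher et al., 2013, Theorem 2.44; see Schnurr, 2010, for killing). The almost-everywhere statement can be deduced from that theory, so our contribution is the shorter proof. Table 1 compares the two.

| Task | Via the maximum principle | Here |
|---|---|---|
| Jump measure | Riesz representation away from $x$ | Weak limit of finite measures |
| Singularity at $x$ | Integrability estimate and compensation | Does not arise |
| Flow and diffusion | Second-order bound, then identify the remainder | Two moments and Taylor's formula |
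| $\sigma^2$ positive semi-definite | Further use of positivity | Immediate for second moments |
| Finite mass, no killing | Compensators of jumps and killing | One stopping time and Fatou's lemma |

*Table 1: The steps of the two proofs.*

**Small-time limits.** Splitting a kernel into near and far parts and expanding on the near part goes back to Kolmogorov (1931) and Feller (1936). The familiar version of that derivation (Gardiner, 1985) *assumes* that the jump rates and truncated moments converge. We obtain the limits along a subsequence by compactness, an idea taken from classical proofs of the Lévy–Khintchine formula (see Feller, 1971).

**Exit times.** Studying a generator by stopping at the exit from a ball is due to Dynkin (1965). Kühn and Schilling (2019, Lemma 4.1) apply Dynkin's formula to a cutoff function to bound displacement probabilities, and our proof of Proposition 2(1) is a variant of this device. They also show that $\mu_h$ converges vaguely to the jump measure away from $x$ (Corollary 4.3). Their analysis takes the Courrège–von Waldenfels representation as its starting point. Our choice of weight is the usual de la Vallée Poussin construction.

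## 8 Discussion

We derived the flow–diffusion–jump form of a generator from its definition and identified exactly where that form is valid. The proof is short because finiteness of the jumps is used first, so that no singular measure ever has to be constructed. For the same reason, it does not reprove the Courrège–von Waldenfels theorem for processes with infinite jump activity, which the assumptions of Generator Matching exclude.

## References

- B. Böttcher, R. Schilling, J. Wang. *Lévy Matters III.* Lecture Notes in Mathematics 2099, Springer, 2013.
- P. Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* 10, 1965.
- E. B. Dynkin. *Markov Processes.* Springer, 1965.
- W. Feller. Zur Theorie der stochastischen Prozesse. *Math. Ann.* 113, 1936.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
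- C. W. Gardiner. *Handbook of Stochastic Methods*, 2nd ed. Springer, 1985.
- P. Holderrieth, M. Havasi, J. Yim, N. Shaul, I. Gat, T. Jaakkola, B. Karrer, R. T. Q. Chen, Y. Lipman. Generator Matching: Generative modeling with arbitrary Markov processes. *ICLR*, 2025. arXiv:2410.20587.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
- A. N. Kolmogorov. Über die analytischen Methoden in der Wahrscheinlichkeitsrechnung. *Math. Ann.* 104, 1931.
- F. Kühn, R. Schilling. On the domain of fractional Laplacians and related generators of Feller processes. *J. Funct. Anal.* 276, 2019. arXiv:1610.08197.
- Y. Lipman et al. Flow Matching Guide and Code. arXiv:2412.06264, 2024.
- R. Schilling. An Introduction to Lévy and Feller Processes. arXiv:1603.00251, 2016.
- A. Schnurr. On the semimartingale nature of Feller processes with killing. arXiv:1008.2279, 2010.
- W. von Waldenfels. Fast positive Operatoren. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 4, 1965.

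## A Setup

### A.1 Regularity assumptions

1. **Semigroup:** The space-time process $(X_t,t)$ is Feller.
2. **Sample paths:** $\mathbb E[N]<\infty$.
3. **Test functions:** For $f\in\mathcal T$, the limit (1) is uniform in $(t,x)$, and $t\mapsto\mathcal L_tf$ is continuous from $[0,1]$ to $C_0(S)$.

In particular, $\mathcal L_tf(x)$ is bounded and jointly continuous. Holderrieth et al. (2025) further assume (4) that probability paths are continuous when integrated against test functions, and (5) that the KFE determines the marginals. We need neither for Theorem 1.

### A.2 Standard tools

**Paths.** A Feller process has a version with right-continuous paths and left limits from every starting point, and its law depends measurably on that point (Kallenberg, 2002, Ch. 19). We use this version and the right-continuous filtration. It agrees almost surely with the given process at all rational times. Each of its jumps is thus a discontinuity of the given process, so Assumption 2 persists.

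**Dynkin's formula.** Let $f$ be a test function plus a constant, and let $\tau\in[t,1]$ be a stopping time. Then

$$
\mathbb E_{t,x}[f(X_\tau)]-f(x)=\mathbb E_{t,x}\int_t^\tau\mathcal L_sf(X_s)\,ds.\tag{5}
$$

For constant $\tau$, this follows by summing the uniform limit (1) over a fine partition. The Markov property then makes $f(X_s)-\int_t^s\mathcal L_rf(X_r)\,dr$ a bounded martingale, and optional stopping gives (5).

**Helly–Prokhorov selection.** Let $Q_n$ be measures on $\mathbb R^d$ with uniformly bounded mass and $\lim_{r\to\infty}\limsup_nQ_n(|y|>r)=0$. Then there are a finite measure $Q$ and a subsequence along which $\int\varphi\,dQ_n\to\int\varphi\,dQ$ for every bounded continuous $\varphi$.

**Cutoff.** Fix a smooth $g:\mathbb R^d\to[0,1]$ that equals $0$ for $|y|\le1/2$ and $1$ for $|y|\ge1$. Given $(t,x)$, put $g_r(y)=g((y-x)/r)$. This is a test function plus a constant, and (1) and (2) give

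$$
\rho(r)\le\mathcal L_tg_r(x)\le\rho(r/2).\tag{6}
$$

## B Proofs

### B.1 Proof of Theorem 1

**Finite space.** Define $Q_t(y;x)=\mathcal L_t\mathbf 1_{\{y\}}(x)$. By (1), this is nonnegative for $y\ne x$, and its sum over $y$ is $\mathcal L_t1(x)=0$. By linearity, $\mathcal L_tf(x)=\sum_yf(y)Q_t(y;x)$.

As matrices, $k_{s+h|s}=I+hQ_s+o(h)$ uniformly in $s$, with $Q_s$ continuous. The identity $k_{s+h|t}=k_{s+h|s}k_{s|t}$ then gives $\partial_sk_{s|t}=Q_sk_{s|t}$, with $k_{t|t}=I$. The unique solution of this linear equation is the transition matrix of the chain with rates $Q_s$.

**Euclidean space.** Take the weight from Proposition 2(2). Then $\Lambda<\infty$ almost everywhere, so almost every point is regular by Proposition 2(1). Proposition 1 gives both claims. ∎

### B.2 Proof of Proposition 1

Suppose $(t,x)$ is regular, and translate so that $x=0$. By (2), we can choose $h_n\downarrow0$ with $\mu_{h_n}(|y|>1/n)\le1+\sup\rho$. Write

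$$
\mu_{h_n}=\nu_n+Q_n,
$$

where $\nu_n$ is the restriction to $\{|y|\le1/n\}$ and $Q_n$ is the restriction to the complement.

**Outer piece.** The $Q_n$ have uniformly bounded mass, and $\limsup_nQ_n(|y|>r)\le\rho(r)\to0$ as $r\to\infty$. Hence they converge weakly to a finite measure $Q$ along a subsequence. We take all limits along it. Subtracting from (1), we get for every $f\in\mathcal T$

$$
\lim_n\int[f(y)-f(0)]\,\nu_n(dy)=\mathcal L_tf(0)-\int[f(y)-f(0)]\,Q(dy).\tag{7}
$$

**Inner piece.** All $\nu_n$ are carried by the closed unit ball, where $y_i$ and $y_iy_j$ agree with test functions. By (7), the limits

$$
u=\lim_n\int y\,\nu_n(dy),\qquad\sigma^2=\lim_n\int yy^T\,\nu_n(dy)
$$

exist and are finite. The matrix $\sigma^2$ is positive semi-definite because each $yy^T$ is. For $|y|\le1/n$, Taylor's formula gives

$$
\Big|f(y)-f(0)-\nabla f(0)^Ty-\tfrac12\nabla^2f(0)\cdot yy^T\Big|\le\frac{C_f}n|y|^2.
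$$

The $\nu_n$-integral of the right side tends to zero, since $\int|y|^2\,\nu_n(dy)\to\operatorname{tr}\sigma^2$. So the left side of (7) equals $\nabla f(0)^Tu+\frac12\nabla^2f(0)\cdot\sigma^2$, which is (3).

**Converse.** If (3) holds with a finite measure $Q$, then (6) gives $\rho(r)\le\int g_r\,dQ\le Q(|y-x|>r/2)$. This is bounded and tends to zero as $r\to\infty$. ∎

### B.3 Proof of Proposition 2

**Pointwise criterion.** Start the process at $(t,x)$ and fix $r>0$. Let $B$ be the closed ball of radius $r/2$ about $x$, and set

$$
v(r)=\inf_{y\notin B}V(y),\qquad\tau=\inf\{s\ge t:X_s\notin B\},\qquad\tau_n=\tau\wedge(t+\tfrac1n),
$$

where $\inf\emptyset=\infty$ and $n$ is large enough that $t+1/n\le1$. Right-continuity gives $\tau>t$.

The path lies in $B$ before $\tau_n$, so $X_{\tau_n-}\in B$. Since $g_r$ vanishes on $B$, we can have $g_r(X_{\tau_n})>0$ only if $X$ jumps at $\tau_n$ and lands outside $B$. As $g_r\le1$, it follows that

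$$
g_r(X_{\tau_n})\le J(t,t+\tfrac1n)/v(r).\tag{8}
$$

On each path, $\tau_n=t+1/n$ for large $n$, and $\mathcal L_sg_r(X_s)\to\mathcal L_tg_r(x)$ as $s\downarrow t$. Therefore

$$
\begin{aligned}
\rho(r)\le\mathcal L_tg_r(x)&=\lim_n\,\mathbb E_{t,x}\Big[n\int_t^{\tau_n}\mathcal L_sg_r(X_s)\,ds\Big]&&\blacktriangleright\text{ (6), bounded convergence}\\
&=\lim_n\,n\,\mathbb E_{t,x}[g_r(X_{\tau_n})]&&\blacktriangleright\text{ Dynkin's formula (5)}\\
&\le\Lambda(t,x)/v(r)&&\blacktriangleright\text{ (8)}
\end{aligned}
$$

We have $v\ge1$, and $v(r)\to\infty$ as $r\to\infty$. So the point is regular whenever $\Lambda(t,x)<\infty$.

**Average bound.** Since $\mathbb E[N]<\infty$, dominated convergence gives radii $R_j\uparrow\infty$ such that the expected number of jumps landing in $\{|y|>R_j\}$ is at most $2^{-j}$. The weight $V(y)=1+\sum_{j\ge1}\mathbf 1_{\{|y|>R_j\}}$ then satisfies $\mathbb E[J(0,1)]\le\mathbb E[N]+1$.

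A jump at time $s$ contributes to $J(t,t+\frac1n)$ only for $t\in[s-\frac1n,s)$, an interval of length $1/n$. Fatou's lemma and the Markov property thus give

$$
\int_0^1\!\!\int\Lambda(t,x)\,p_t(dx)\,dt\le\liminf_n\,\mathbb E\int_0^1n\,J(t,t+\tfrac1n)\,dt\le\mathbb E[J(0,1)].\qquad∎
$$

### B.4 Proof of Proposition 3

**Construction.** Take a Poisson point process on $[0,1]\times(0,1)$ with intensity $\mathbf 1_{\{z>|s-1/2|\}}\,ds\,dz/z$. Let $X_0$ be an independent Gaussian. Let $X_t-X_0$ be the sum of $z$ over the points $(s,z)$ with $s\le t$. The increments are independent, and

$$
\mathbb E[N]=\int_0^1\log\frac1{|s-1/2|}\,ds=1+\log2,\qquad\mathbb E|X_s-X_t|\le|s-t|.
$$

The first identity is Assumption 2. By the second, the transition operators are convolutions with laws that depend continuously on both times. This gives Assumptions 1 and 4.

**Generator.** Write $A_tf(x)$ for the right side of (4). Then

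$$
|A_tf(x)|\le\|f'\|_\infty,\qquad|A_sf(y)-A_tf(x)|\le\|f'\|_\infty|s-t|+\|f''\|_\infty|y-x|.
$$

The compensation formula for Poisson sums gives

$$
\mathbb E_{t,x}[f(X_{t+h})]-f(x)=\mathbb E_{t,x}\int_t^{t+h}A_sf(X_s)\,ds.\tag{9}
$$

Hence the integral in (1) is within $(\|f'\|_\infty+\|f''\|_\infty)h$ of $A_tf(x)$. This proves (4) and Assumption 3.

**Uniqueness for the KFE.** Let a probability path $q_t$ satisfy $\partial_t\int f\,dq_t=\int A_tf\,dq_t$ for all $f\in\mathcal T$, with $q_0=p_0$. Integrate in time and insert the real and imaginary parts of $f(y)=e^{i\xi y}(1-g(y/R))$. As $R\to\infty$, bounded convergence shows that the characteristic functions satisfy

$$
\hat q_t(\xi)=\hat p_0(\xi)+\int_0^t\psi_s(\xi)\hat q_s(\xi)\,ds,\qquad\psi_s(\xi)=\int_{|s-1/2|}^1(e^{i\xi z}-1)\frac{dz}z.
$$

By (9), $\hat p_t$ satisfies the same equation. Since $|\psi_s(\xi)|\le|\xi|$, Grönwall's lemma gives $q_t=p_t$. This is Assumption 5.

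**Failure at $t=1/2$.** For every $x$ and $r<1$, (4) gives $\mathcal L_{1/2}g_r(x)\ge\log(1/r)$. A representation (3) would give $\mathcal L_{1/2}g_r(x)\le Q_{1/2}(\mathbb R;x)$. Letting $r\downarrow0$ shows that the jump measure cannot be finite. ∎

## C Uniqueness and Measurability of the Coefficients

This section is used only in Sec. 6.2. Let $\varphi(x,y)$ be bounded and Borel, with each $\varphi(x,\cdot)$ a test function plus a constant. Then $(t,x)\mapsto[\mathcal L_t\varphi(x,\cdot)](x)$ is Borel, as a pointwise limit of Borel functions. By (6), a point is regular exactly when the numbers $\mathcal L_tg_{2^m}(x)$, $m\in\mathbb Z$, are bounded and tend to zero as $m\to+\infty$. So the regular points form a Borel set.

An atom at $x$ does not affect (3), and we normalize $Q_t(\{x\};x)=0$. At regular points, (3) then gives

$$
\int f(y)\,Q_t(dy;x)=\lim_{n\to\infty}\mathcal L_t(fg_{1/n})(x),\qquad f\in\mathcal T.
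$$

Thus $Q_t(\cdot;x)$ is unique and is a Borel kernel. Finally, apply (3) to $(y_i-x_i)(1-g_1(y))$ and $(y_i-x_i)(y_j-x_j)(1-g_1(y))$. This expresses $u_t(x)$ and the symmetric matrix $\sigma_t^2(x)$ through $\mathcal L_t$ and $Q_t$, so they are unique and Borel as well.
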